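# Informational Size in Sparse School Choice Markets with Random Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The informational size of a student's assignment is the number of preference and priority entries needed to secure it, whatever the undisclosed entries may be (Feng and Liu, 2024). We study it in markets where each of $n$ students is eligible for at most $k$ schools and each school ranks at most $\Delta$ students. Preferences, priorities and capacities are arbitrary, and each student participates independently with probability $p$. Averaged over $p\in[0,1]$, the expected share of students who need more than $s$ entries under deferred acceptance (DA) is at most $26k^2\log(k\Delta)/\log s$, regardless of $n$. For fixed $k\ge2$ and $\Delta\ge4$, no stable mechanism guarantees a better order than $1/\log s$. Top trading cycles (TTC) admits no such bound. In some markets with $k=21$ and $\Delta=22$, a constant expected share of students need $\Omega(n/\log n)$ entries for every $p\ge0.9$, both under TTC and under every Pareto efficient improvement of DA. Finally, for bounded $k$ and $\Delta$, we construct a lottery over strategy-proof mechanisms that is almost stable in expectation and has bounded informational size even in the worst case.

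# 1 Introduction

A student who wants to check her school assignment needs to learn something about the other participants. Can she inspect a small part of the market, or must she inspect nearly all of it? Building on Mount and Reiter (1974), Feng and Liu (2024) make this question precise. They count the preference and priority entries that must be disclosed to *secure* one student's assignment. With complete lists, their worst-case counts grow quadratically in the number of students for both deferred acceptance (DA) and top trading cycles (TTC), and they rank TTC as the less demanding of the two except in very small markets.

Their paper leaves two questions. One is whether this comparison survives outside the worst case, as they expect it to. The other is which stable mechanism needs the least information.

We address both questions in sparse markets, where each student is eligible for a bounded number of schools and each school ranks a bounded number of students. Sparsity alone does not help, since one rejection chain can cross the whole market. We therefore add a mild source of uncertainty: some students do not participate. An adversary chooses all preferences, priorities and capacities, and then each student takes part independently with probability $p$.

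Our main result is that **under DA, in every sparse market and for most participation rates, most students can secure their exact assignments with an amount of information that does not depend on the size of the market** (Theorem 1). Randomness affects only how much must be disclosed. Once those entries are disclosed, the assignment is certain under every possible completion of the data.

Two lower bounds complete the comparison. First, no stable mechanism improves on the order of this guarantee (Theorem 2). In this sense DA is a most-informative stable mechanism, up to a factor depending on the sparsity bounds. Second, in some sparse markets TTC requires $\Omega(n/\log n)$ entries for a constant share of the $n$ students at every participation rate of at least $0.9$ (Theorem 3). The entire problem has only $O(n)$ entries. The same bound holds for every Pareto efficient mechanism that weakly dominates DA.

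Last, we return to the worst case. In sparse markets, exact strategy-proofness is compatible with bounded informational size if we use a lottery and accept an arbitrarily small expected departure from stability (Theorem 4).

## 1.1 Illustrative Example

Consider students $1,\dots,n$ and single-seat schools $o_1,\dots,o_{n+1}$. Student $t$ lists $o_t$ and then $o_{t+1}$, and has the top priority at $o_{t+1}$. DA gives everyone her first choice. Still, student $n$ must learn something about every other student. If student $t$ had listed $o_{t+1}$ first, she would have displaced $t+1$, who would have displaced $t+2$, and so on.

Now let each student be absent with probability $0.05$. An absent student breaks the chain. A student therefore only needs to look back to the nearest absentee, about twenty places on average, however large $n$ is.

This example is easy because absences cut a line into short pieces. A general market stays well connected after a few students leave, and an absentee's seat may simply go to another applicant. Our proof rests on a different property: an additional application causes at most one additional rejection at the school that receives it. Uncertainty about distant reports can therefore move through the market, but it cannot multiply.

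Trading cycles behave differently. A student may obtain a school only because a long cycle closes. If students have several alternatives, long cycles can pass around the absentees, and verifying the trade still requires information from all around the market.

## 1.2 Related Literature

Segal (2007) and Gonczarowski et al. (2019) prove quadratic communication lower bounds for stable matching. Grigoryan and Möller (2024) show that detecting a deviation from DA can require the information of all students. Gonczarowski and Thomas (2024) find TTC structurally more complex than DA in several respects, but comparable in the cost of jointly verifying the whole matching. We separate the two mechanisms by the cost of verifying one assignment.

Floréen et al. (2010) show that exact stable matching is nonlocal even on a path, and that stopping DA early gives an almost stable matching when degrees are bounded. Hassidim et al. (2014) develop a local computation version, using the fact that the number of rejections per round never increases. Chang and Chatterjee (2026) obtain almost stable matchings in a constant number of rounds on general bipartite graphs. These algorithms compute an approximate matching. They do not certify a student's assignment in the complete run of DA.

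Hirvonen and Ranjbaran (2024) observe that the earlier fast algorithms for almost stable matching are manipulable, and give a fast truthful algorithm for common priorities. Theorem 4 allows arbitrary priorities, with approximate stability.

The closest antecedent of our certificates is Allman et al. (2025), who combine truncated neighborhoods with comparative statics to certify the availability of partners in random markets. The idea that randomness ends rejection chains goes back to Immorlica and Mahdian (2005) and Kojima and Pathak (2009). These papers draw preferences at random. Theorem 1 perturbs an arbitrary problem, in the spirit of smoothed analysis (Spielman and Teng, 2004). Its exclusion of exceptional participation rates parallels the generic uniqueness theorem of Azevedo and Leshno (2016), and its comparison of nearby rates is the sprinkling technique of percolation theory.

The construction for Theorem 2 uses the link between stable matching and comparator circuits (Mayr and Subramanian, 1992). Its analysis borrows the erasure-channel recursion of Arıkan (2009).

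# 2 Model

## 2.1 Preliminary Definitions

There is a set $N$ of $n$ students and a finite set $O$ of schools. School $o$ has a capacity $q_o\ge1$, a *pool* $N_o\subseteq N$ of eligible students, and a strict priority order $\succ_o$ on its pool. Let $O_i=\{o:i\in N_o\}$. Student $i$'s preference $R_i$ is an ordered, possibly empty, list of distinct schools in $O_i$. Unlisted schools are unacceptable.

A *problem* $\Gamma$ consists of these data. It is *$(k,\Delta)$-bounded* if $|O_i|\le k$ and $|N_o|\le\Delta$ for all $i$ and $o$. We take $k,\Delta\ge2$ throughout, and logarithms are natural unless marked otherwise.

A *matching* respects capacities and gives each student a listed school or leaves her unassigned. Either outcome is called her *assignment*. A matching is *stable* if no student prefers to her assignment a listed school that has an empty seat or admits a student of lower priority. It is *Pareto efficient* if no matching makes some student better off and none worse off.

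A *mechanism* $f$ selects a matching for each problem. It is stable or Pareto efficient if all its matchings are. It is *strategy-proof* if no student can ever gain by misreporting her list. An *efficient improvement of DA* is a Pareto efficient mechanism whose outcome every student always weakly prefers to that of DA. One example is Kesten's (2010) efficiency-adjusted DA with full consent. Appendix A defines DA and TTC.

## 2.2 Measurements

Pools and capacities are public. Each student's list ends with an end marker, which counts as an entry. A *partial problem* $A$ of $\Gamma$ discloses an initial segment, possibly empty, of each list and each priority order. Let $I(A)$ be the number of disclosed entries. A *completion* of $A$ is any problem with the same pools and capacities that agrees with these segments.

We say that $A$ *secures* $i$'s assignment under $f$ if $f$ gives her the same assignment in every completion. The *informational size* of her assignment is

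$$IS(f;i,\Gamma)=\min\{I(A): A\text{ is a partial problem of }\Gamma\text{ that secures }i\text{'s assignment under }f\}.$$

The measure of Feng and Liu is the worst case of this quantity over problems that give $i$ a specified school.[1]

For $p\in[0,1]$, let $\Gamma^p$ be the random problem in which each student independently *participates* with probability $p$. A participant keeps her list, and an absent student's list becomes empty. Participation is not public, so establishing a student's absence costs one entry. Define

$$\sigma_f(\Gamma,p,s)=\frac1n\,\mathbb E\,\bigl|\{i\in N: IS(f;i,\Gamma^p)>s\}\bigr|.$$

This is the expected share of students for whom $s$ entries do not suffice.

---

[1] The minimization over securing partial problems is explicit in their Appendix C. They do not charge for a student's own list. That convention changes $IS$ by at most $k+1$, and all our results hold under either convention.

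# 3 Main Results

We begin with an auxiliary setting that isolates the main idea. A random list $R_i$ is *$\varepsilon$-stopping* if, for every nonempty sequence $\lambda$ of schools,

$$\Pr(R_i=\lambda)\ \ge\ \varepsilon\,\Pr(R_i\text{ begins with }\lambda).$$

In words, after each listed school the list ends with conditional probability at least $\varepsilon$.

**Lemma 1.** *Fix $(k,\Delta)$-bounded pools and arbitrary priorities and capacities. Suppose that the students' lists are independent and $\varepsilon$-stopping. For every integer $r\ge0$, the expected share of students whose DA assignment has informational size above $(k\Delta)^{r+2}$ is at most $k(1-\varepsilon)^r$.*

*Proof.* See Appendix B.1. □

The proof runs DA twice around each school. In one run distant schools accept everyone, and in the other they reject everyone. The true rejections lie between the two results. The total discrepancy between the runs cannot grow as the radius increases, and an expected fraction $\varepsilon$ of it disappears at each step because lists end.

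Random participation does not make lists $\varepsilon$-stopping, since every participant submits her entire list. Our main theorem removes that assumption.

**Theorem 1.** *For every $(k,\Delta)$-bounded problem $\Gamma$ and every $s\ge2$,*

$$\int_0^1\sigma_{DA}(\Gamma,p,s)\,dp\ \le\ \frac{26\,k^2\log(k\Delta)}{\log s}.$$

*Proof.* See Appendix B.2. □

The theorem applies even when very few students are absent. Let $p$ be uniform on any interval of length $w$, such as $[1-w,1]$. Then all but an expected share $\delta$ of the students can secure their assignments with

$$(k\Delta)^{26k^2/(w\delta)}\tag{1}$$

entries. This number is large, but it does not depend on $n$. The next result shows that its exponential form is unavoidable under stability.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $s\ge2$, there is a $(2,4)$-bounded problem $\Gamma$ such that*

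$$\sigma_f(\Gamma,p,s)\ge\frac1{100}$$

*for every stable mechanism $f$ and every $p\ge1-c/\log s$.*

*Proof.* See Appendix B.3. □

If $p$ is uniform on $[1-w,1]$, the average share in this problem is at least $\frac1{100}\min\{1,c/(w\log s)\}$. Guaranteeing a share of at most $\delta<1/100$ therefore requires $\log s\ge c/(100w\delta)$. For fixed $k\ge2$ and $\Delta\ge4$, this matches the order of the exponent in (1).

In Theorem 2, the interval of difficult participation rates shrinks as $s$ grows. For TTC it does not.

**Theorem 3.** *There are $(21,22)$-bounded problems $\Gamma$ with arbitrarily many students $n$ such that*

$$\sigma_f\Bigl(\Gamma,p,\frac{n}{500\log n}\Bigr)\ge\frac1{80}\qquad\text{for every }p\in[0.9,1],$$

*whenever $f$ is TTC or an efficient improvement of DA.*

*Proof.* See Appendix B.4. □

Take these problems with $p$ uniform on $[0.9,1]$. Under DA, a fixed number of entries suffices for an expected 99.9 percent of the students. Under TTC, more than one percent need an amount within a logarithmic factor of the entire problem.

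# 4 Discussion

## 4.1 Relations with Strategy-proofness

Feng and Liu find that the manipulable immediate acceptance mechanism needs less information than the strategy-proof mechanisms they consider. They relate low informational size to ease of manipulation. In sparse markets, however, strategy-proofness and approximate stability together allow bounded informational size.

Say that a matching is *stable up to $m$* if it becomes stable after deleting at most $m$ unassigned students and at most $m$ empty seats.

**Theorem 4.** *Fix $(k,\Delta)$-bounded pools, capacities, and $\delta\in(0,1)$. Let $r=\lceil(4k/\delta)\log(8k^2/\delta^2)\rceil$. There is a lottery over mechanisms, drawn independently of preferences and priorities, such that:*

*(i) every mechanism in its support is strategy-proof;*

*(ii) every mechanism $f$ in its support satisfies $IS(f;i,\Gamma)\le(k\Delta)^{r+2}$ for all $i$ and $\Gamma$; and*

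*(iii) for every $\Gamma$, the outcome is stable up to a random number $m$ with $\mathbb E\,m\le\delta n$.*

*Proof.* See Appendix B.5. □

This result makes no assumption on participation. Some departure from stability is necessary: by Theorem 2 with $p=1$, no stable mechanism has bounded worst-case informational size on $(2,4)$-bounded problems.

## 4.2 Most-informative Mechanisms

Define the guarantee of a mechanism by

$$\bar\sigma_f(s)=\sup_\Gamma\int_0^1\sigma_f(\Gamma,p,s)\,dp,$$

where the supremum ranges over $(k,\Delta)$-bounded problems of all sizes. Theorems 1–3 give the following comparison.

**Corollary 1.** *Let $s\ge2$.*

*(i) For fixed $k\ge2$ and $\Delta\ge4$, we have $\bar\sigma_{DA}(s)=\Theta(1/\log s)$. Moreover, $\bar\sigma_{DA}(s)\le Ck^2\log(k\Delta)\,\bar\sigma_f(s)$ for every stable mechanism $f$, where $C$ is an absolute constant.*

*(ii) For $k\ge21$ and $\Delta\ge22$, TTC and all efficient improvements of DA satisfy $\bar\sigma_f(s)\ge1/800$.*

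The other two mechanisms studied by Feng and Liu also fit this comparison. Serial dictatorship with a public order is DA with a common priority, so Theorem 1 covers it. Immediate acceptance ends within $k$ rounds. In each round, information passes only between schools that share an eligible student, so its informational size is bounded in terms of $k$ and $\Delta$ on every problem. Among the four mechanisms, only TTC can have a guarantee that fails to vanish as $s$ grows.

## 4.3 Robustness of the Worst-case Approach

The advantage that Feng and Liu report for TTC over DA thus reverses in sparse markets with random participation. This is a comparison of guarantees, not a claim that DA needs less information in each problem.

Some sparsity is necessary. Suppose that all students have the same complete list of $n$ single-seat schools and that all schools have the same priority order. The assignment of the $j$-th student, if she participates, changes whenever one predecessor's participation changes. She therefore needs at least $j-1$ entries.

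Theorem 1 averages over $p$. For each problem, the set of rates with $\sigma_{DA}(\Gamma,p,s)>\delta$ has measure at most $26k^2\log(k\Delta)/(\delta\log s)$, but this set may depend on the problem. We do not prove a bound at every fixed $p<1$. Lemma 1 needs no such averaging, at the price of a different kind of randomness.

# 5 Conclusion

In sparse markets, a small and uncertain rate of absence lets most students secure their DA assignments with bounded information, whatever the preferences and priorities. The order of this guarantee is optimal among stable mechanisms. TTC and the efficient improvements of DA have no comparable guarantee.

Three questions remain open. Does DA admit a bound independent of $n$ at every fixed $p<1$? What is the best dependence on $k$ in Theorem 1? Can the logarithm in Theorem 3 be removed?

# Appendices

## Appendix A Matching Mechanisms

### A.1 Deferred Acceptance

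We write the student-proposing algorithm of Gale and Shapley (1962) as a monotone iteration, a standard viewpoint (see Adachi, 2000). For the proofs, we allow capacities $0$ and $\infty$.

**Input.** A problem with lists $R$ and capacities $q$. Set $Z_0=\emptyset$.

**Step $t\ge1$.** The set $X_t$ of applications made so far consists of the pairs $(i,o)$ such that $i$ lists $o$ and $(i,o')\in Z_{t-1}$ for every $o'$ she lists before $o$. The set $Z_t$ of rejections consists of the pairs $(i,o)\in X_t$ for which at least $q_o$ pairs $(j,o)\in X_t$ have $j\succ_o i$.

**Output.** The sets increase to limits $X(R,q)$ and $Z(R,q)$. Each student receives the first school on her list that does not reject her, if there is one.

DA is stable (Gale and Shapley, 1962) and strategy-proof (Dubins and Freedman, 1981; Roth, 1982).

### A.2 Top Trading Cycles

**Input.** A problem.

**Each step.** Students with no remaining listed school leave unassigned. Schools with no remaining pool member leave. Each remaining student points to her best remaining listed school, and each remaining school points to its highest-priority remaining pool member. Every student on a cycle receives the school she points to and leaves. Schools that become full leave.

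**Output.** The matching obtained when no student remains.

TTC is Pareto efficient (Abdulkadiroğlu and Sönmez, 2003).

## Appendix B Omitted Proofs

### B.1 Proof of Lemma 1

For $S\subseteq O$, let $q_S^-$ and $q_S^+$ agree with $q$ on $S$. Outside $S$, set $q_S^-=\infty$ and $q_S^+=0$. We use three facts about the iteration in Appendix A.1.

**(F1)** If $q\ge q'$ and each list in $R$ is an initial segment of the corresponding list in $R'$, then $X(R,q)\subseteq X(R',q')$ and $Z(R,q)\subseteq Z(R',q')$. Both inclusions hold at every step, by induction.

**(F2)** Whether $(i,o)\in Z(R,q)$ does not depend on the part of $R_i$ after $o$. The algorithm does not use that part until $(i,o)$ has been rejected.

**(F3)** Under either $q_S^-$ or $q_S^+$, the applications and rejections at schools in $S$ depend only on the priorities of those schools and the lists of their pool members. Indeed, an outside school treats each applicant independently of everyone else. By induction, these data determine the applications and rejections of those pool members at every step.

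Call two schools *adjacent* if their pools intersect. Let $B_r(o)$ be the set of schools within distance $r$ of $o$. Each school has at most $\Delta(k-1)$ other neighbors, so $|B_r(o)|\le(k\Delta)^r$. Define

$$X_r^\pm(o)=\{i:(i,o)\in X(R,q^\pm_{B_r(o)})\},\qquad Z_r^\pm(o)=\{i:(i,o)\in Z(R,q^\pm_{B_r(o)})\}.$$

By (F1), $X_r^-(o)\subseteq X_r^+(o)$ and

$$Z_r^-(o)\subseteq\{i:(i,o)\in Z(R,q)\}\subseteq Z_r^+(o).\tag{2}$$

Call $(i,o)$ *$r$-doubtful* if $i\in Z_r^+(o)\setminus Z_r^-(o)$. Let $D_r(R)\le kn$ be the number of such pairs.

**Step 1: A student in no $r$-doubtful pair has informational size at most $(k\Delta)^{r+2}$.**

Disclose the priorities of all schools in $\bigcup_{o\in O_i}B_r(o)$ and the entire lists of their pool members. Call this partial problem $A_r(i)$. It satisfies

$$I(A_r(i))\le k(k\Delta)^r\cdot\Delta(k+2)\le(k\Delta)^{r+2}.$$

By (F3), the sets $Z_r^\pm(o)$ for $o\in O_i$ are the same in every completion. If $i$ is in no doubtful pair, (2) shows that the same schools reject her in every completion. Her own list is also determined, so her assignment is secured.

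**Step 2: Doubt does not multiply.** We claim that

$$D_{r+1}(R)\le\bigl|\{(i,o):(i,o)\text{ is }r\text{-doubtful and }o\text{ is not last in }R_i\}\bigr|.\tag{3}$$

Fix a school $o'$ and put $S=B_{r+1}(o')$. This school has its true capacity under both $q_S^-$ and $q_S^+$. Hence

$$|Z^\pm_{r+1}(o')|=\max\{|X^\pm_{r+1}(o')|-q_{o'},0\},$$

and therefore

$$|Z^+_{r+1}(o')\setminus Z^-_{r+1}(o')|\le|X^+_{r+1}(o')\setminus X^-_{r+1}(o')|.$$

Take a student $i$ counted on the right. School $o'$ is not her first choice, because she applies to her first choice in both runs. Let $o$ immediately precede $o'$ on her list. Then $(i,o)$ is rejected under $q_S^+$ but not under $q_S^-$.

The schools $o$ and $o'$ are adjacent, so $B_r(o)\subseteq S$. Thus $q^+_{B_r(o)}\le q_S^+$ and $q^-_{B_r(o)}\ge q_S^-$. By (F1), $(i,o)$ is $r$-doubtful. The map $(i,o')\mapsto(i,o)$ is injective, so summing over $o'$ proves (3).

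**Step 3: Stopping removes doubt.**

Fix $i$ and a nonempty sequence $\lambda$ that ends in $o$. Suppose that $R_i$ begins with $\lambda$. By (F2), whether $(i,o)$ is $r$-doubtful is then determined by $\lambda$ and the other students' lists $R_{-i}$. These are independent of $R_i$. Thus, conditional on $R_i$ beginning with $\lambda$ and $(i,o)$ being doubtful, the list ends at $o$ with probability at least $\varepsilon$. Summing over $i$ and $\lambda$ in (3) gives

$$\mathbb E\,D_{r+1}\le(1-\varepsilon)\,\mathbb E\,D_r.\tag{4}$$

Hence $\mathbb E\,D_r\le kn(1-\varepsilon)^r$, and Step 1 proves the lemma. □

### B.2 Proof of Theorem 1

Let $\rho_r^\pm(R)=\frac1n\sum_o|Z_r^\pm(o)|$. Both quantities lie in $[0,k]$, and their difference is $D_r(R)/n$. By (F1), neither increases when lists are shortened.

Let $R^p$ be the profile of lists in $\Gamma^p$, and set

$$F_r^\pm(p)=\mathbb E\,\rho_r^\pm(R^p),\qquad g_r=\int_0^1\bigl(F_r^+(p)-F_r^-(p)\bigr)\,dp.$$

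We will show that $g_r\le13k^2/r$.

**Step 1: Comparison with stopping lists.**

Fix $\varepsilon\in(0,1)$. Independently of each other and of participation, draw integers $G_i\ge1$ with $\Pr(G_i=t)=\varepsilon(1-\varepsilon)^{t-1}$. Obtain $R^{p,\varepsilon}$ by keeping at most the first $G_i$ schools of each list $R_i^p$. These lists are independent and $\varepsilon$-stopping. Set

$$H_r^\pm(p)=\mathbb E\,\rho_r^\pm(R^{p,\varepsilon}),\qquad h_r=\int_0^1\bigl(H_r^+(p)-H_r^-(p)\bigr)\,dp.$$

By (4),

$$h_{2r}\le(1-\varepsilon)^r h_r.\tag{5}$$

Let $\eta=\Pr(G_i<k)$, so that $\eta<1$ and $\eta\le k\varepsilon$. A participant with $G_i\ge k$ keeps her entire list. Emptying every other list in $R^{p,\varepsilon}$ gives a profile distributed as $R^{(1-\eta)p}$. By monotonicity,

$$F_r^\pm((1-\eta)p)\le H_r^\pm(p)\le F_r^\pm(p).$$

Since $0\le F_r^\pm\le k$,

$$\int_0^1F_r^\pm((1-\eta)p)\,dp=\frac1{1-\eta}\int_0^{1-\eta}F_r^\pm(p)\,dp\ \ge\ \int_0^1F_r^\pm(p)\,dp-k\eta.$$

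For each sign, $\int_0^1(F_r^\pm-H_r^\pm)\,dp$ therefore lies in $[0,k^2\varepsilon]$. Subtracting one of these integrals from the other gives

$$|g_r-h_r|\le k^2\varepsilon\qquad\text{for every }r.\tag{6}$$

**Step 2: Doubling the radius.**

For $r\ge4$, choose $\varepsilon=2/r$. By (5) and (6),

$$g_{2r}\le e^{-2}\Bigl(g_r+\frac{2k^2}{r}\Bigr)+\frac{2k^2}{r}.$$

The bound $g_r\le6.5k^2/r$ holds for $r=1,2,4$, because $g_r\le k$. If it holds at some $r\ge4$, then

$$g_{2r}\le(8.5e^{-2}+2)\frac{k^2}{r}<\frac{6.5k^2}{2r}.$$

It therefore holds at every power of two. By (3), $g_r$ is nonincreasing in $r$. Hence $g_r\le13k^2/r$ for all $r\ge1$.

**Step 3: From radius to size.**

Let $y=\log s/\log(k\Delta)$. If $y<6$, the claimed bound exceeds one. Otherwise, take $r=\lfloor y\rfloor-2\ge y/2$. Then $(k\Delta)^{r+2}\le s$, and Step 1 of Appendix B.1 gives

$$\int_0^1\sigma_{DA}(\Gamma,p,s)\,dp\le g_r\le\frac{26k^2}{y}.\qquad\square$$

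### B.3 Proof of Theorem 2

Let $d$ be the least even integer with $d\ge50\log_2s$, and put $\eta=10^{-5}/d$. We prove the bound for every $p\ge1-\eta/2$. This suffices because $d\le52\log_2s$.

**The problem.** The students are the pairs $(t,x)$ with $0\le t\le d$ and $x\in\{0,1\}^d$. We call $t$ the student's layer. Write $x^{(t)}$ for $x$ with its $t$-th bit reversed.

Student $(0,x)$ is the only pool member of a single-seat school $o(0,x)$. For $t\ge1$, there is one two-seat school $o(t,x)=o(t,x^{(t)})$ for each pair $\{x,x^{(t)}\}$. Its pool, in priority order, consists of:

- two *entrants*, $(t-1,x)$ and $(t-1,x^{(t)})$, in either order;
- two *residents*, $(t,x)$ and $(t,x^{(t)})$, with the one whose $t$-th bit is $0$ ranked first.

Student $(t,x)$ lists $o(t,x)$, followed by $o(t+1,x)$ if $t<d$. The problem is $(2,4)$-bounded.

**Step 1: A recursion for the required information.**

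Fix the participants. To *switch* a student $(0,x)$ is to replace her list by the single school $o(1,x)$. Consider any stable matching after any set of switches. A student of layer $0$ *moves* if she is switched. A student of a later layer *moves* if she participates and does not receive her first choice.

An unswitched participant of layer $0$ receives her private school. At every other school, stability implies that an entrant is admitted exactly when she moves, because the entrants have the two highest priorities. The remaining seats go to the participating residents in priority order. This determines who moves, layer by layer. In particular, nobody moves when there are no switches.

Call a school *intact* if both its residents participate. At an intact school, the resident with $x_t=1$ moves exactly when at least one entrant moves. The resident with $x_t=0$ moves exactly when both entrants move.

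Let $\kappa(t,x)$ be the least size of a set $K$ of layer-$0$ students such that $(t,x)$ does not move when all layer-$0$ students outside $K$ are switched. For $t\ge1$ and every stable $f$,

$$IS(f;(t,x),\Gamma^p)\ge\kappa(t,x).\tag{7}$$

To see this, take a securing partial problem, and let $K$ consist of the layer-$0$ students with a disclosed list entry. Switching all the others gives a completion, in which $(t,x)$ must still not move.

Whether $(t,x)$ moves depends only on the students $(t',y)$ with $t'\le t$ and $y_j=x_j$ for all $j>t$. These sets are disjoint for the two entrants of a school. Their values of $\kappa$ are therefore independent. We have $\kappa(0,x)=1$, and at an intact school,

$$\kappa(t,x)=\begin{cases}\kappa(t-1,x)+\kappa(t-1,x^{(t)})&\text{if }x_t=1,\\ \min\{\kappa(t-1,x),\kappa(t-1,x^{(t)})\}&\text{if }x_t=0.\end{cases}\tag{8}$$

A school fails to be intact with probability at most $2(1-p)\le\eta$.

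**Step 2: Controlling absences.**

For each $x$, define numbers $\beta_t$ and $a_t$, starting from $\beta_0=a_0=0$. Call step $t$ *low* if $\beta_{t-1}\le100\eta$ and *high* otherwise. Set

$$\beta_t=\begin{cases}\eta+\beta_{t-1}^2&\text{if step }t\text{ is high and }x_t=1,\\ \eta+2\beta_{t-1}-\beta_{t-1}^2&\text{otherwise.}\end{cases}$$

Let $a_t$ count the low steps $j\le t$ with $x_j=1$. Stop at the first time $\tau$ with $\beta_\tau>1/9$, and set $\tau=\infty$ if there is none. Both $\beta_t$ and $a_t$ depend only on $x_1,\dots,x_t$. We claim that

$$\Pr\bigl(\kappa(t,x)<2^{a_t}\bigr)\le\beta_t\qquad\text{for }t\le\min\{\tau,d\}.\tag{9}$$

This holds at $t=0$. For the inductive step, the two entrants have the same $a_{t-1}$ and $\beta_{t-1}$. Call an entrant *bad* if her value of $\kappa$ is below $2^{a_{t-1}}$, and suppose that the school is intact.

At a high step with $x_t=1$, (8) shows that $\kappa(t,x)<2^{a_t}$ requires both entrants to be bad. This has probability at most $\beta_{t-1}^2$. In all other cases it requires at least one bad entrant, which has probability at most $2\beta_{t-1}-\beta_{t-1}^2$. Adding $\eta$ for a school that is not intact proves (9).

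**Step 3: Many strings have large $a_t$.**

Now draw $x$ uniformly, one bit at a time. Probabilities in this step refer to that draw.

The conditional expected increase of $\beta_t$ is $\eta$ at a high step and at most $101\eta$ at a low step. Hence $\mathbb E\,\beta_{\min\{\tau,d\}}\le101\eta d$. By Markov's inequality,

$$\Pr(\tau\le d)\le909\eta d<0.01.\tag{10}$$

Let $V_t=\sqrt{\beta_t/\eta}$. At a high step $t\le\tau$, we have $V_{t-1}>10$ and $\beta_{t-1}\le1/9$. Thus

$$\mathbb E[V_t\mid x_1,\dots,x_{t-1}]\le\frac{\sqrt{2.01}+\sqrt{1/9+0.01}}{2}\,V_{t-1}\le0.9V_{t-1}\le V_{t-1}-1.$$

At a low step, $V_{t-1}\le10$ and $V_t\le\sqrt{2V_{t-1}^2+1}\le V_{t-1}+5$.

Let $T=\min\{\tau,d/2\}$, and let $\Lambda$ be the number of low steps up to $T$. Summing these bounds gives

$$0\le\mathbb E\,V_T\le5\,\mathbb E\,\Lambda-\mathbb E(T-\Lambda).$$

By (10), $\mathbb E\,\Lambda\ge\mathbb E\,T/6\ge0.99d/12$. Whether step $t$ is low and satisfies $t\le T$ is determined before $x_t$ is drawn. Therefore $\mathbb E\,a_T=\mathbb E\,\Lambda/2\ge0.04d$. Since $a_T\le d/2$, it follows that $\Pr(a_T>d/50)\ge0.04$.

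Together with (10), this shows that at least 3 percent of the strings satisfy both $\tau=\infty$ and $a_{d/2}>d/50$. Take such a string and any $t\ge d/2$. By (7) and (9), student $(t,x)$ has informational size above $2^{d/50}\ge s$ with probability at least $8/9$. At least half of the layers have $t\ge d/2$, so

$$\sigma_f(\Gamma,p,s)\ge0.03\cdot\frac12\cdot\frac89>\frac1{100}.\qquad\square$$

### B.4 Proof of Theorem 3

**The problem.** Let $W$ be a large multiple of $4$. There are permutations $\phi_1,\dots,\phi_{20}$ of $\{1,\dots,W\}$ with the following property.

> **(E)** For any sets $U,V$ of size at least $W/4$, some $\phi_j$ maps an element of $U$ into $V$.

Indeed, independent uniform permutations fail for a given pair with probability at most $(3/4)^{5W}$. There are at most $4^W$ pairs, and $4(3/4)^5<1$.

Let $L=\lfloor e^{W/200}/4\rfloor$, with $W$ large enough that $L>5$. There is a single-seat school $(\ell,a)$ for each layer $\ell\in\mathbb Z/L\mathbb Z$ and each $a\in\{1,\dots,W\}$. Two students belong to this school:

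- its *owner*, who lists the distinct schools $(\ell+1,\phi_j(a))$ in any order, followed by her own school;
- its *claimant*, who lists only this school.

A school's pool consists of the students who list it in this problem. Its owner has the highest priority and its claimant the second highest. The others follow in any order.

The problem is $(21,22)$-bounded and has $n=2LW$ students. Since $W\le200\log(8L)\le200\log n$,

$$L-1>\frac{4L}{5}\ge\frac{n}{500\log n}.\tag{11}$$

**Step 1: The structure of trades.**

Fix any set of participants, and let $f$ be TTC or an efficient improvement of DA. Let $M$ be the set of owners whom $f$ assigns to a school of the next layer. We claim that every participating owner is assigned, and that there is a permutation $\pi$ of $M$ with the following property.

> **(P)** Suppose that $u\in M$ is in layer $\ell$ and receives $o$. Then either $\pi(u)$ is the owner of $o$, or $\pi(u)$ is in layer $\ell$ and the claimant of $o$ is absent.

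*TTC.* While an owner remains, her school remains and points to her. So every participating owner is assigned. For $u\in M$ receiving $o$, let $\pi(u)$ be the student to whom $o$ points when $u$'s cycle is cleared.

This student is not the claimant of $o$, who would form a cycle with $o$ alone. Nor is she an owner pointing to her own school, who would form a cycle with that school alone. Hence $\pi(u)\in M$. The map is injective because each student has one predecessor on her cycle. If $\pi(u)$ is not the owner of $o$, she is in layer $\ell$ and ranks below the claimant. A participating claimant remains as long as $o$ does, so the claimant must be absent.

*Efficient improvements of DA.* Let $\mu$ be the DA matching. By stability, $\mu$ assigns every participating owner. Every student assigned by $\mu$ is also assigned by $f$. Every school used by $f$ is full under $\mu$, again by stability. Counting shows that $f$ permutes the occupied seats among the students assigned by $\mu$.

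For $u\in M$ receiving $o$, let $\pi(u)$ be the holder of $o$ under $\mu$. This map is injective. If $\pi(u)\ne u$, then $f$ gives $\pi(u)$ a school she prefers to $o$. She is then neither a claimant nor an owner receiving her last choice. Thus $\pi(u)\in M$ in all cases. If $\pi(u)$ is not the owner of $o$, she is in layer $\ell$, and stability of $\mu$ implies that the claimant is absent. This proves (P).

Call $u\in M$ *forward* if $\pi(u)$ is in the next layer. The permutation $\pi$ either keeps a student in her layer or advances her by one layer. It must send as many students out of a layer as into it. Hence every layer has the same number $\Phi$ of forward owners.

Call $u\in M$ a *trader* if the claimant of the school she receives participates. By (P), every trader is forward.

**Step 2: Every trader needs at least $L-1$ entries.**

Suppose that a partial problem discloses fewer than $L-1$ entries. Then there is a layer, other than the trader's own, in which no owner has a disclosed list entry. Make all owners of that layer absent and change nothing else. This is a completion, and Step 1 applies to it.

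In this completion $\Phi=0$, so there are no traders. The claimant of our trader's original school still participates. The trader therefore does not receive that school, and her assignment was not secured.

**Step 3: There are many traders.**

Let $p\ge0.9$. By Hoeffding's inequality, a group of $W$ students has more than $0.15W$ absentees with probability at most $e^{-W/200}$. With probability at least $1-2Le^{-W/200}\ge1/2$, every layer therefore has at most $0.15W$ absent owners and at most $0.15W$ absent claimants. Assume that this event occurs.

Say that an owner *stays* if she receives her own school. We claim that some layer has fewer than $W/2$ staying owners. Suppose otherwise, and draw an arrow from each staying owner to each staying owner of the next layer whose school she lists.

For every $j$, each layer has at least $W/4$ staying owners from whom a walk of $j$ arrows starts. This is clear for $j=0$. For the inductive step, (E) shows that fewer than $W/4$ owners of a layer fail to list the school of such an owner in the next layer. Hence at least $W/4$ staying owners do list one. Since there are arbitrarily long walks, there is a cycle. Trading along it contradicts Pareto efficiency.

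In a layer with fewer than $W/2$ staying owners, more than $0.85W-0.5W=0.35W$ owners belong to $M$. At most $0.15W$ of them receive a school with an absent claimant. Thus $\Phi>0.2W$.

Every layer now has at least $\Phi-0.15W>0.05W$ traders, for a total of more than $n/40$. This occurs with probability at least $1/2$. Step 2 and (11) complete the proof. □

### B.5 Proof of Theorem 4

**The mechanism.** Students with $O_i=\emptyset$ are unassigned and play no role. For every other student, the lottery independently selects one of three treatments:

- with probability $1-\delta/2$, she is *regular* and her list is unchanged;
- with probability $\delta/4$, her list is cut after a number of schools drawn uniformly from $\{1,\dots,k\}$;
- with probability $\delta/4$, her list is replaced by one school drawn uniformly from $O_i$.

Let $\tilde R$ be the resulting profile, and write $(o)$ for the list containing only $o$. Call $i$ *settled* if, for every $o\in O_i$, the pair $(i,o)$ is not $r$-doubtful at the profile $((o),\tilde R_{-i})$. Each regular and settled student receives her DA assignment at $\tilde R$. All other students are unassigned.

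**Part (i).** Fix the outcome of the lottery. A student's report affects neither $\tilde R_{-i}$ nor whether she is regular and settled. If she is both, she faces DA, which is strategy-proof. Otherwise she is unassigned under every report.

**Part (ii).** Let $C_i$ be the set of schools $o\in O_i$ that DA gives $i$ at $((o),\tilde R_{-i})$. Her DA assignment at $\tilde R$ is the first school on $\tilde R_i$ that belongs to $C_i$, if there is one. This follows from strategy-proofness. A school she obtains with some list is also obtained by listing it alone. Moreover, she cannot prefer a school in $C_i$ to the result of reporting $\tilde R_i$.

By (F3), the partial problem $A_r(i)$ from Appendix B.1 determines whether $i$ is settled. If she is, it also determines $C_i$, by (2). It therefore secures her assignment, and it has at most $(k\Delta)^{r+2}$ entries.

**Part (iii).** Put $\varepsilon=\delta/(4k)$. The list $\tilde R_i$ equals each nonempty initial segment of $R_i$ with probability at least $\varepsilon$. It begins with any other nonempty sequence only by being equal to it. Thus the lists in $\tilde R$ are independent and $\varepsilon$-stopping.

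Also, $\Pr(\tilde R_i=(o))\ge\varepsilon$ for every $o\in O_i$. By independence,

$$\mathbb E\,D_r(\tilde R)\ge\varepsilon\sum_i\sum_{o\in O_i}\Pr\bigl((i,o)\text{ is }r\text{-doubtful at }((o),\tilde R_{-i})\bigr).$$

The double sum is at least the expected number of unsettled students. By (4) and the choice of $r$, that number is at most

$$\frac{kn(1-\varepsilon)^r}{\varepsilon}\le\frac{4k^2n}{\delta}\,e^{-\delta r/(4k)}\le\frac{\delta n}{2}.$$

Let $m$ count the students who are not regular or not settled. Then $\mathbb E\,m\le\delta n$. Delete these students and the seats they hold under DA at $\tilde R$.

Every remaining student has her original list and her DA assignment at $\tilde R$. Any school she prefers was full of higher-priority students in that matching, and it remains so relative to its reduced capacity. The outcome is therefore stable up to $m$. □

# References

Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93, 729–747.

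Adachi, H. (2000). On a characterization of stable matchings. *Economics Letters* 68, 43–49.

Allman, M., I. Ashlagi, A. Saberi and S. H. Yu (2025). From signaling to interviews in random matching markets. arXiv:2501.14159.

Arıkan, E. (2009). Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Transactions on Information Theory* 55, 3051–3073.

Azevedo, E. M. and J. D. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124, 1235–1268.

Chang, Y.-J. and K. Chatterjee (2026). A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102.

Dubins, L. E. and D. A. Freedman (1981). Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly* 88, 485–494.

Feng, D. and Y. Liu (2024). Informational size in school choice. arXiv:2407.11273.

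Floréen, P., P. Kaski, V. Polishchuk and J. Suomela (2010). Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica* 58, 102–118.

Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69, 9–15.

Gonczarowski, Y. A., N. Nisan, R. Ostrovsky and W. Rosenbaum (2019). A stable marriage requires communication. *Games and Economic Behavior* 118, 626–647.

Gonczarowski, Y. A. and C. Thomas (2024). Structural complexities of matching mechanisms. arXiv:2212.08709.

Grigoryan, A. and M. Möller (2024). A theory of auditability for allocation mechanisms. Working paper.

Hassidim, A., Y. Mansour and S. Vardi (2014). Local computation mechanism design. *Proceedings of the 15th ACM Conference on Economics and Computation*, 601–616.

Hirvonen, J. and S. Ranjbaran (2024). Fast, fair and truthful distributed stable matching for common preferences. arXiv:2402.16532.

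Immorlica, N. and M. Mahdian (2005). Marriage, honesty, and stability. *Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms*, 53–62.

Kesten, O. (2010). School choice with consent. *Quarterly Journal of Economics* 125, 1297–1348.

Kojima, F. and P. A. Pathak (2009). Incentives and stability in large two-sided matching markets. *American Economic Review* 99, 608–627.

Mayr, E. W. and A. Subramanian (1992). The complexity of circuit value and network stability. *Journal of Computer and System Sciences* 44, 302–323.

Mount, K. and S. Reiter (1974). The informational size of message spaces. *Journal of Economic Theory* 8, 161–192.

Roth, A. E. (1982). The economics of matching: Stability and incentives. *Mathematics of Operations Research* 7, 617–628.

Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory* 136, 341–378.

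Spielman, D. A. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.
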